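# Attribution Without Linkage: Minimax Thresholds for Mechanism Shifts When the Pairing Is Lost

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural attribution names the features whose factor loadings differ between two environments. The SMART framework does this under two premises: both environments contain the same units, and the analyst knows which rows belong together. We ask what remains possible under the first premise alone. For the Gaussian factor model with $n$ units, $p$ features, $r\ge2$ factors of strength $\mu$, and at most $s$ shifted features, we determine the order of the smallest shift that can be localized exactly. If $s/\mu$ stays bounded below one, this order is $\sqrt{\log p/n}$, as with known links. Once $s\ge\mu+2$, it is $\sqrt{\log p/n}+(\mu\log n)^{-(r+2)/4}$. Consequently, for $n^{2/(r+2)}\le\mu\ll n^{2/r}$, losing the links costs nothing to first order, although no method can restore even a positive fraction of them. The upper bound registers two clouds of factor scores without matching their points. The lower bound rests on a finite-sample bound for the Fisher information of unlinked data, obtained by integration by parts in a convolution algebra.

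## 1 Introduction

Factor loadings are determined only up to a rotation of the latent space. To say which features changed between two environments, one must first express both sets of loadings in the same coordinates. SMART (Anonymous) obtains common coordinates by fitting a single representation $F$ to both environments, and then selects the nonzero rows of the loading difference $\Delta B$.

However, a single $F$ combines two assumptions. The environments contain the *same units*, and their rows are *linked*. The first can hold without the second, for example when two waves of a cohort are anonymized separately. Which of the two makes attribution possible?

The question has content because a shift can be invisible in each environment. With Gaussian factors, $B$ and $BQ$ generate the same distribution for every orthogonal $Q$. Two different sets of shifted features may therefore explain both distributions equally well. Links resolve this ambiguity directly. Without links, the only remaining evidence is that both files contain the same sampling fluctuations.

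In this paper, we determine how much that evidence is worth. Our main result gives the minimax threshold for exact support recovery from unlinked files, including its logarithmic factors. The behavior changes when the number $s$ of shifted features reaches the factor strength $\mu$. Below this point, links do not affect the order of the threshold. Above it, their loss adds the term $(\mu\log n)^{-(r+2)/4}$, which improves only logarithmically with the number of units. This term becomes negligible well before the units can be re-identified.

Two supporting results lead to the threshold. First, an estimator that never sees the links reproduces, uniformly over features, the statistic of an oracle who knows both the links and $F$. Second, the Fisher information about a latent rotation in two unlinked files is at most of order $(\mu\log n)^{(r+2)/2}$. We also extend the analysis to different units and to point-cloud registration.

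## 2 Related Work

**Factor Models Across Environments.** The support theorem of SMART (its Theorem 3.6) allows deterministic factors and non-Gaussian data. It requires known links and a minimal shift much larger than $s/\mu$, and hence $s=o(\mu)$. For independent groups, Asparouhov & Muthén (2014) and De Roover & Vermunt (2019) choose coordinates that make the loadings agree as far as possible. Klößner & Klopp (2017) show that some loading changes cannot be detected in that design. Gu et al. (2026) separate invariant from environment-specific factors. To our knowledge, attribution with shared but unlinked units has not been studied.

**Broken Samples.** Samples whose pairing has been lost go back to DeGroot et al. (1971). Bai & Hsing (2005) and Jiao et al. (2025) determine when dependence between the two files is detectable. The idea that empirical fluctuations carry this information comes from that literature. Bi et al. (2026) and Burman et al. (2026) estimate parameters without recovering the pairing. Houssineau et al. (2018) study the loss of Fisher information under permutation, and Han & Niles-Weed (2024) compare permutation mixtures with product laws. Our lower bound must instead compare two nearby, strongly dependent broken samples.

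**Relation to Procrustes Matching.** For two copies of a Gaussian cloud in fixed dimension $r$ with noise level $\sigma$, almost exact matching is possible when $\sigma\ll n^{-1/r}$, and this order is sharp (Kunisky & Niles-Weed, 2022; Wang et al., 2022). Niu et al. (2026), Wang & Hu (2026) and Wee et al. (2026) treat matching in growing dimension. The closest work is Even et al. (2024), who estimate the rotation from counts in cones at noise levels where matching is impossible. Their Theorem 2 gives error $O(\sigma^{1/4})$ in fixed dimension. Theorem 4.2 below gives $(\sigma^2/\log n)^{(r+2)/4}$ with a matching lower bound. Our criterion is a reweighted form of the kernel correlation of Tsin & Kanade (2004).

## 3 Methodology

We consider the Gaussian case of the SMART model,
$$X^{(k)}=F(B^{(k)})^\top+\mathcal E^{(k)}\in\mathbb R^{n\times p},\qquad k\in\{1,2\},$$
where $F\in\mathbb R^{n\times r}$, $\mathcal E^{(1)}$ and $\mathcal E^{(2)}$ are independent standard Gaussian matrices. Write $b_j^{(k)}$ for row $j$ of $B^{(k)}$ and $x_j^{(k)}$ for column $j$ of $X^{(k)}$. The target is $\mathcal S^*=\{j:\Delta b_j\ne0\}$, where $\Delta b_j=b_j^{(2)}-b_j^{(1)}$.

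In the *linked* design both matrices are observed. In the *unlinked* design, which is our default, the rows of $X^{(2)}$ are first put in an unknown, uniformly random order. This is equivalent to observing two multisets of rows.

Fix $r\ge2$ and $\kappa\ge2$. The quantities $p,\mu,s,\beta$ may depend on $n$ and are known.

*Condition* (C1). $\|b_j^{(k)}\|\le1$ and $\mu I\preceq(B^{(k)})^\top B^{(k)}\preceq\kappa\mu I$.

*Condition* (C2). $|\mathcal S^*|\le s$, and $\|\Delta b_j\|\ge\beta$ for every $j\in\mathcal S^*$.

*Condition* (C3). $\mu\ge\log n$, $\;4r\mu\le p\le\mu\min(\mu,\sqrt n)$, and $\log p=o(n)$.

The strength $\mu$ corresponds to $\sigma_{\mathbf B}^2$ in SMART. Condition (C3) allows both strong factors, $\mu\asymp p$, and weaker factors with $\mu\ll p$. Put
$$\delta_n=\sqrt{\frac{\log p}{n}},\qquad \epsilon_n=(\mu\log n)^{-(r+2)/4}.$$

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\gamma_t$ is the density of $N(0,tI_r)$, and $\operatorname{pol}(M)=M(M^\top M)^{-1/2}$. Limits are taken as $n\to\infty$, and stochastic orders are uniform over the loadings.

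### 3.1 Stage I: Signal Recovery in Each File

Let the diagonal matrix $\hat L_k$ contain the $r$ largest eigenvalues of $(X^{(k)})^\top X^{(k)}/n$, and let $\hat V_k$ contain the eigenvectors. Set
$$\hat F^{(k)}=X^{(k)}\hat V_k\hat L_k^{-1/2},\qquad \hat D_k=(I-\hat L_k^{-1})^{1/2},\qquad \hat B^{(k)}=n^{-1}(X^{(k)})^\top\hat F^{(k)}\hat D_k .$$
The matrix $\hat B^{(k)}$ is the probabilistic PCA estimator of Tipping & Bishop (1999), and it does not depend on the row order. On events of vanishing probability where a formula is undefined, we define it arbitrarily.

### 3.2 Stage II: Attribution by Registration

Let $u_i$ and $v_l$ be the rows of $\hat F^{(1)}$ and $\hat F^{(2)}$. Choose
$$\mu_0=\min\{\mu,\;n^{2/(r+2)}/\log n\},\qquad h^2=2/\mu_0,\qquad R^2=2\log(nh^r),$$
and define
$$w(u)=e^{\|u\|^2/4}\,\mathbf 1\{\|u\|\le R\},\qquad \mathcal K(u,v)=w(u)w(v)\gamma_{2h^2}(u-v).$$

**Step 1: Register the score clouds.** Draw independent Bernoulli$(1/4)$ marks $\xi_i,\zeta_l$. Let $\hat Q$ maximize, over orthogonal matrices,
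$$T(Q)=\frac1n\sum_{i,l=1}^n\xi_i\zeta_l\,\mathcal K(Q^\top u_i,v_l).\tag{1}$$
The weight $w$ gives equal influence to all parts of the ball of radius $R$. The marks are used to control the dependence created in Stage I.

**Step 2: Undo the shrinkage.** Set $\hat O=\operatorname{pol}(\hat D_1^{-1}\hat Q\hat D_2)$. For orthogonal $O$, write $d_j(O)=\hat b_j^{(2)}-O^\top\hat b_j^{(1)}$.

**Step 3: Refine, only if $s<\mu$.** Call a pair $(O,\mathcal T)$ *admissible* if $O$ is orthogonal with $\det O=\det\hat O$, the set $\mathcal T$ omits at most $s$ features, and
$$\max_{j\in\mathcal T}\|d_j(O)\|\le5\delta_n,\qquad \Big\|\sum_{j\in\mathcal T}d_j(O)(\hat b_j^{(1)})^\top\Big\|\le5\mu\delta_n.\tag{2}$$
If an admissible pair exists, replace $\hat O$ by its matrix.

**Step 4: Select.** Return $\hat{\mathcal S}=\{j:\|d_j(\hat O)\|>\beta/2\}$.

### 3.3 Theoretical Properties

SMART selects a feature by thresholding the projection of its paired difference on the estimated factors. An oracle who knows $F$ and the links would threshold
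$$z_j=n^{-1}F^\top(x_j^{(2)}-x_j^{(1)}).$$
We first show that these statistics can be reconstructed without links and without sparsity.

**Theorem 3.1.** *Under Conditions (C1) and (C3), let $\hat O$ be the output of Step 2. There is an orthogonal matrix $O_2$ such that*
$$\max_{1\le j\le p}\|d_j(\hat O)-O_2^\top z_j\|=O_p(n^{-1/2}+\epsilon_n).$$

The rate has a simple interpretation. The scores are blurred at scale $\mu^{-1/2}$ and fill a ball of radius about $\sqrt{\log n}$. This gives about $(\mu\log n)^{r/2}$ distinguishable cells, each of which measures the angle to precision $(\mu\log n)^{-1/2}$. The next theorem shows that nothing more can be extracted, however many units share a cell.

**Theorem 3.2.** *Let $n\ge3$ and $0<\sigma\le1$, and let $A$ be skew-symmetric with $\|A\|\le1$. For independent $N(0,I_r)$ vectors $f_i,\varepsilon_i,\varepsilon_i'$, let $P_\theta$ be the joint law of the multisets*
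$$\{f_i+\sigma\varepsilon_i\}_{i\le n}\qquad\text{and}\qquad\{e^{\theta A}f_i+\sigma\varepsilon_i'\}_{i\le n}.$$
*The Fisher information of this family satisfies*
$$\mathcal I(\theta)\le C_r\,(\sigma^{-2}\log n)^{(r+2)/2}.$$

Revealing the links gives only $\mathcal I(\theta)\le rn/\sigma^2$. The proof must therefore use their loss in an essential way.

### 3.4 The Threshold for Support Selection

Let $\beta^*$ be the infimum of those $\beta>0$ for which some, possibly randomized, estimator satisfies $\mathbb P(\hat{\mathcal S}\ne\mathcal S^*)\le1/4$ for all loadings obeying (C1) and (C2).

**Theorem 3.3.** *Assume Condition (C3) and fix $\alpha\in(0,1)$. In the linked design, $\beta^*\asymp\delta_n$ for every $s\ge1$. In the unlinked design,*
$$\beta^*\asymp\begin{cases}\sqrt{\log p/n}, & 1\le s\le(1-\alpha)\mu,\\[2pt] \sqrt{\log p/n}+(\mu\log n)^{-(r+2)/4}, & s\ge\mu+2.\end{cases}$$
*The constants depend only on $r,\kappa,\alpha$. Steps 1–4 give $\mathbb P(\hat{\mathcal S}=\mathcal S^*)\to1$ if $\beta\ge C\delta_n$ and, in the second case, also $\beta\gg\epsilon_n$.*

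The change at $s\approx\mu$ is geometric. Two competing supports together contain at most $2s$ features. A reflection can move as few as about $\mu$ loading rows, but the registration of Step 1 detects reflections. A small rotation acts on a whole plane and must move at least $2\mu$ rows. It becomes a competing explanation only when $s\ge\mu$.

### 3.5 Attribution Without Re-identification

The procedure does not succeed by implicitly restoring the links.

**Proposition 3.4.** *Under Conditions (C1) and (C3), suppose $\mu=o(n^{2/r})$. Every estimator of the links, even one that knows the loadings, links only $o_p(n)$ units correctly.*

**Corollary 3.5.** *Assume (C1) and (C3), with $s\ge\mu+2$ and $\mu=n^a$ for a fixed $a>0$.*

1. *If $a<2/(r+2)$, then $\beta^*\asymp\epsilon_n$, which exceeds the linked threshold by a power of $n$.*
2. *If $2/(r+2)\le a<2/r$, then $\beta^*\asymp\delta_n$ and the oracle statistics are reproduced with error $o_p(\delta_n)$. Nevertheless, only $o_p(n)$ units can be linked.*

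## 4 Extensions: Different Units and Point Clouds

To isolate the value of shared units, suppose that the two environments have independent factor matrices. The negative half of the next statement is an instance of the familiar rotational indeterminacy.

**Proposition 4.1.** *Assume (C3) and different units. If $1\le s\le(1-\alpha)\mu/2$, then $\beta^*\asymp\delta_n$. If $s\ge\lceil\mu/2\rceil$, every estimator has worst-case error probability at least $1/2$, even for the largest possible shift $\beta=2$.*

The orders of $\beta^*$ in the three designs are therefore as follows.

| Design | $s\le(1-\alpha)\mu/2$ | $\lceil\mu/2\rceil\le s\le(1-\alpha)\mu$ | $s\ge\mu+2$ |
|---|---|---|---|
| Same units, linked | $\delta_n$ | $\delta_n$ | $\delta_n$ |
| Same units, unlinked | $\delta_n$ | $\delta_n$ | $\delta_n+\epsilon_n$ |
| Different units | $\delta_n$ | impossible | impossible |

In this model, the regime $s=o(\mu)$ of SMART's support theorem lies in the first column, where neither premise is needed.

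Our bounds also apply directly to point clouds.

**Theorem 4.2.** *Fix $0<a<1/r$ and let $n^{-a}\le\sigma\le(\log n)^{-1/2}$. Observe the multisets of Theorem 3.2 with $e^{\theta A}$ replaced by an unknown orthogonal $Q$. The infimum of the $t$ for which some estimator $\tilde Q$ satisfies $\sup_Q\mathbb P(\|\tilde Q-Q\|>t)\le1/4$ is of order $(\sigma^2/\log n)^{(r+2)/4}$.*

## 5 Conclusion

Shared units and known links play different roles in structural attribution. Shared units become necessary at $s\approx\mu/2$. Links start to matter only at $s\approx\mu$, and then only if $(\mu\log n)^{(r+2)/2}\ll n/\log p$.

The results assume Gaussian factors, Gaussian noise of known variance, and fixed rank. We have not determined leading constants or the transition inside the window $s=(1+o(1))\mu$. Step 3 is a combinatorial search, and we report no experiments. Fast algorithms and count or binary observations are natural next problems.

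## A Proof of Theoretical Guarantees

The law of the estimator does not depend on the row order, so in the upper bounds we index both files by the true units. "With high probability" means with probability tending to one. Note that $n^{-1/2}=o(\delta_n)$.

**Lemma A.1.** *Under (C1) and (C3), there are orthogonal matrices $O_1,O_2$ with the following properties. Let $\Omega_k=\hat B^{(k)}O_k^\top-B^{(k)}$, with rows $\omega_j^{(k)}$. Let $O^*=O_1^\top O_2$ and $\Gamma=(\hat F^{(1)})^\top\hat F^{(2)}/n$.*

*(a) $\max_j\|O_k\hat b_j^{(k)}-F^\top x_j^{(k)}/n\|=O_p(n^{-1/2})$, and $\max_j\|\omega_j^{(k)}\|\le2\delta_n$ with high probability.*

*(b) $\|\Omega_k\|_F^2+\|(B^{(k)})^\top\Omega_k\|=O_p(\mu/\sqrt n)$, and $(\hat B^{(k)})^\top\hat B^{(k)}\succeq(1-o_p(1))\mu I$.*

*(c) $\Gamma=\hat D_1O^*\hat D_2+O_p(n^{-1/2})$, and $\sigma_{\min}(\Gamma)\ge1-1/\mu-O_p(n^{-1/2})$.*

**Proof of Lemma A.1:** Drop the index $k$. Put
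$$G=B^\top B,\qquad D=(I+G^{-1})^{-1/2},\qquad Y=XBG^{-1}D.$$
Then $Y$ is standard Gaussian. Let $N$ contain the coordinates of the rows of $X$ in an orthonormal basis of the orthogonal complement of the columns of $B$. It is an $n\times(p-r)$ standard Gaussian matrix independent of $(Y,F)$, and
$$XX^\top=Y(G+I)Y^\top+NN^\top.$$

The matrix $\Xi=\{NN^\top-(p-r)I\}/n$ has norm $O_p(1+\sqrt{p/n})=o_p(\mu)$. The scores satisfy
$$\{Y(G+I)Y^\top/n+\Xi\}\hat F=\hat FL',\qquad L'=\hat L-\tfrac{p-r}{n}I.$$
By Weyl's inequality, $L'\succeq\mu I/2$ with high probability. Let $P$ project onto the columns of $Y$. Multiplying the last display by $I-P$ gives
$$(\mu/2-\|\Xi\|)\,\|(I-P)\hat F\|_F\le\sqrt n\,\|(I-P)\Xi P\|_F.$$

Given $Y$, the matrices $PN$ and $(I-P)N$ are independent, so $\mathbb E\|(I-P)\Xi P\|_F^2\le rp/n$. Hence $\|(I-P)\hat F\|_F=O_p(\sqrt p/\mu)=O_p(1)$.

Write $P\hat F=YH$. Since $\hat F^\top\hat F=nI$ and $Y^\top Y/n=I+O_p(n^{-1/2})$, we have $H^\top H=I+O_p(n^{-1/2})$. With $O=\operatorname{pol}(H)$, it follows that
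$$\|\hat F-YO\|_F=O_p(1).\tag{3}$$

In particular $\|N^\top\hat F\|=O_p(\sqrt{np})$. Since $p/n\le\mu/\sqrt n$,
$$\hat L=n^{-2}\hat F^\top XX^\top\hat F=O^\top(G+I)O+O_p(\mu/\sqrt n).$$
This proves the last claim of (b), because $\hat B^\top\hat B=\hat L-I$. As $D^2=I-(G+I)^{-1}$, it also gives $\hat D=O^\top DO+O_p(n^{-1/2})$. Therefore
$$\hat BO^\top=X^\top(YD+J)/n\quad\text{for some }J\text{ with }\|J\|_F=O_p(1).\tag{4}$$

For (a), note that $YD=\mathbb E[F\mid X]$. Thus $F-YD$ is independent of $X$ and has independent $N(0,(G+I)^{-1})$ rows. Also $\max_j\|x_j\|=O_p(\sqrt n)$. By (4),
$$\max_j\|O\hat b_j-F^\top x_j/n\|=O_p\Big(n^{-1/2}+\sqrt{\log p/(n\mu)}\Big)=O_p(n^{-1/2}),$$
because $\log p\le2\log\mu$. Next,
$$X^\top F/n-B=B(F^\top F/n-I)+\mathcal E^\top F/n.$$
The largest row norm of this matrix is at most $(\sqrt2+o_p(1))\delta_n$, and its squared Frobenius norm is $O_p(p/n)$. This completes (a) and bounds $\|\Omega\|_F^2$.

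Since $B^\top X^\top=GD^{-1}Y^\top$, equation (4) gives $B^\top\hat BO^\top=G+O_p(\mu/\sqrt n)$. This completes (b).

Finally, $Y_1^\top Y_2/n=D_1D_2+O_p(n^{-1/2})$ and $\sigma_{\min}(D_1D_2)\ge\mu/(1+\mu)$. Together with (3) and the bound for $\hat D$, this proves (c). $\square$

**Lemma A.2.** *Suppose $R\to\infty$, $hR\le2$ and $e^{R^2/2}\le nh^r$. Let $(u_i,v_i)$ be i.i.d. jointly Gaussian pairs with $N(0,I_r)$ marginals and $\mathbb E\,u_iv_i^\top=\Gamma$. Uniformly over $\sigma_{\min}(\Gamma)\ge1-h^2$, any maximizer of (1) satisfies*
$$\|\hat Q-\operatorname{pol}(\Gamma)\|=O_p\big((h/R)^{(r+2)/2}\big).$$

**Proof of Lemma A.2:** Put $\eta=h/R$ and $M=\eta^{-r}$. After rotating the $u_i$, we may assume that $\Gamma$ is symmetric with $(1-h^2)I\preceq\Gamma\preceq I$. Then $\operatorname{pol}(\Gamma)=I$.

*Step 1 (mean).* Write $u=f+Z$ and $v=f+Z'$, with independent $f\sim N(0,\Gamma)$ and $Z,Z'\sim N(0,I-\Gamma)$. Define
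$$\chi_f(t)=\mathbb E_Z[w(f+Z)e^{\mathrm it\cdot Z}],\qquad\psi_f(t)=e^{\mathrm it\cdot f}\chi_f(t).$$
The terms of (1) with $i\ne l$ have means that do not depend on $Q$. Fourier inversion for the remaining terms gives
$$\mathbb E\{T(I)-T(Q)\}=\frac{1}{32(2\pi)^r}\,\mathbb E_f\int|\psi_f(Qt)-\psi_f(t)|^2e^{-h^2\|t\|^2}dt.\tag{5}$$

Let $\|f\|\le R/2$. The event $\{f\cdot Z\ge0,\ \|Z\|\le R/2\}$ shows that $\chi_f(0)\ge e^{\|f\|^2/4}/4$ for large $n$. Also $w(f+Z)\le e^{\|f\|^2/4+R\|Z\|/2}$. Since $hR\le2$, we obtain $\|\nabla\chi_f\|\le C_1h\,\chi_f(0)$ everywhere.

Put $\theta=\|Q-I\|$ and $y=(Q-I)^\top f$. For $c_1\le1/(2C_1)$ and $\|t\|\le c_1/h$,
$$|\psi_f(Qt)-\psi_f(t)|\ge\chi_f(0)\big\{\tfrac12|e^{\mathrm it\cdot y}-1|-C_1c_1\theta\big\}.$$
The root mean square of $|e^{\mathrm it\cdot y}-1|$ over this ball is at least $c_0\min(1,c_1\|y\|/h)$, where $c_0>0$ depends only on $r$. Choose $c_1$ so that also $2C_1c_1\le c_0/4$. Recall that $\theta\le2$ and $\eta\to0$. Whenever $\|y\|\ge R\theta/4$, the integral in (5) is then at least
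$$c\,h^{-r}e^{\|f\|^2/2}\min(1,\theta/\eta)^2.$$

The set of such $f$ has volume at least $cR^r$. On it, the density of $f$ is at least $ce^{-\|f\|^2/2}$, again because $hR\le2$. Hence
$$\mathbb E\{T(I)-T(Q)\}\ge cM\min(1,\|Q-I\|/\eta)^2.\tag{6}$$

*Step 2 (moments).* Let $W(Q)$ be $T(Q)-T(I)$ minus its mean. Let $\partial,\partial'$ be derivatives along curves $Qe^{tA}$, with $A$ skew-symmetric of norm at most one. Each of $W(Q)$, $\eta\,\partial W(Q)$ and $\eta^2\partial\partial'W(Q)$ is the centered version of a sum $n^{-1}\sum_{i,l}\xi_i\zeta_l\,g(u_i,v_l)$.

In each case $g$ is canonical, meaning that its mean in either argument is zero. Indeed, $\mathbb E\,\mathcal K(Q^\top u,y)$ and $\mathbb E\,\mathcal K(Q^\top x,v)$ do not depend on $Q$. Moreover,
$$|g(x,y)|\le Cw(x)w(y)\{\gamma_{4h^2}(Q^\top x-y)+\gamma_{4h^2}(x-y)\}.$$
We have $w^2\le nh^r$, $w^2\gamma_1\le1$ and $\mathbb E\,w(u)^2\le CR^r$. Consequently,
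$$\|g\|_\infty+\sup_x\mathbb E\,g(x,v)^2+\sup_y\mathbb E\,g(u,y)^2\le Cn,\qquad\mathbb E\,g(u_1,v_2)^2\le CM,$$
$$\mathbb E\,g(u_1,v_1)^2\le Cnh^{-r}\,\mathbb E[w(u_1)w(v_1)]\le CnM.$$

We use the following inequality for a bounded canonical kernel of i.i.d. variables and $q\ge2$. It is Theorem 3.2 of Giné et al. (2000) combined with decoupling (de la Peña & Giné, 1999, Theorem 3.1.1):
$$\Big\|\sum_{i\ne l}g_{il}\Big\|_{L^q}\le C_q\Big\{n\|g\|_{L^2}+\sqrt n\sup_x\|g(x,\cdot)\|_{L^2}+\sqrt n\sup_y\|g(\cdot,y)\|_{L^2}+\|g\|_\infty\Big\}.$$
Including the marks in the variables preserves canonicity and all the bounds. We apply this inequality off the diagonal and Bernstein's inequality on it. All three quantities then have $L^q$ norm at most $C_q\sqrt M$.

*Step 3 (uniformity).* Take $q=r^2$, which exceeds twice the dimension $d=r(r-1)/2$ of the orthogonal group. On a geodesic ball of radius comparable to $\eta$, Sobolev's inequality bounds $\sup|\varphi|^q$ by a constant times the average of $|\varphi|^q+\eta^q\|\nabla\varphi\|^q$.

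Apply this to $W$ on a cover by $O(\eta^{-d})$ such balls, and to $\eta\,\partial W$ near $I$. We get
$$\sup_Q|W(Q)|=O_p(\eta^{-1/2}\sqrt M)=o_p(M),\qquad\sup_{0<\|Q-I\|\le\eta}\frac{|W(Q)|}{\|Q-I\|}=O_p(\sqrt M/\eta).$$
Since $T(\hat Q)\ge T(I)$, the first bound and (6) give $\|\hat Q-I\|\le\eta$ with high probability. The second bound and (6) then give $\|\hat Q-I\|=O_p(\eta/\sqrt M)$. $\square$

**Proof of Theorem 3.1:** For large $n$, the choices of Section 3.2 satisfy $\frac4{r+2}\log n\le R^2\le2\log n$ and $hR\le2$. Also $(h/R)^{(r+2)/2}\asymp n^{-1/2}+\epsilon_n$. Since $1/\mu_0\ge\max(1/\mu,\,n^{-1/2}\log n)$, Lemma A.1(c) gives $\sigma_{\min}(\Gamma)\ge1-h^2$ with high probability.

The estimated scores are not independent, so we must transfer Lemma A.2 to them. The law of $(\hat F^{(1)},\hat F^{(2)})$ is invariant under left multiplication by orthogonal matrices. Given $\Gamma$, it is therefore the law of $Z\Sigma^{1/2}$, where
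$$\Sigma=\begin{pmatrix}I&\Gamma\\\Gamma^\top&I\end{pmatrix}$$
and $Z$ is uniform on $\{Z\in\mathbb R^{n\times2r}:Z^\top Z=nI\}$.

Such a $Z$ is a standard Gaussian matrix conditioned on its Gram matrix (see Diaconis et al., 1992). Let $\mathcal W_\nu$ be the $2r$-dimensional standard Wishart density with $\nu$ degrees of freedom. Any $\lfloor n/2\rfloor$ rows of $Z$ have density
$$\mathcal W_{\lceil n/2\rceil}(nI-z^\top z)\big/\mathcal W_n(nI)$$
with respect to the standard Gaussian law. The mode of $\mathcal W_\nu$ is $(\nu-2r-1)I$, and Stirling's formula gives $\max\mathcal W_\nu\asymp\mathcal W_\nu(\nu I)\asymp\nu^{-r(2r+1)/2}$. The density ratio is thus bounded by a constant.

A unit is marked in at least one file with probability $7/16$. With high probability, therefore, $\hat Q$ uses at most $n/2$ units. Conditioning on $\Gamma$ and the marks, and then averaging over the marks, we conclude from Lemma A.2 that
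$$\|\hat Q-\operatorname{pol}(\Gamma)\|=O_p(n^{-1/2}+\epsilon_n).$$

Write the polar decomposition $\hat D_1O^*\hat D_2=Q_0P_0$. Then
$$\hat D_1^{-1}Q_0\hat D_2=O^*(\hat D_2P_0^{-1}\hat D_2),$$
whose polar factor is exactly $O^*$. The map $\operatorname{pol}$ is Lipschitz on matrices with singular values in $[1/2,2]$. By Lemma A.1(c),
$$\|\hat O-O^*\|\le C\|\hat Q-\operatorname{pol}(\Gamma)\|+O_p(n^{-1/2})=O_p(n^{-1/2}+\epsilon_n).\tag{7}$$
Finally, $d_j(O^*)=O_2^\top(O_2\hat b_j^{(2)}-O_1\hat b_j^{(1)})$. Lemma A.1(a) and (7) complete the proof. $\square$

**Proof of Theorem 3.2:** Rotating the second multiset shows that $\mathcal I(\theta)=\mathcal I(0)$. For a signed measure $\nu$, put
$$\|\nu\|_*=\sup\Big\{\int\psi\,d\nu:\ \psi\text{ bounded},\ \int\psi^2dP_0\le1\Big\}.$$
Then $\mathcal I(0)=\|\dot P_0\|_*^2$, where $\dot P_0$ is the derivative at $\theta=0$. Write $\phi=\gamma_1$, and write $\phi(\rho)$ for its value at radius $\rho$.

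Let $K=\lceil\log n\rceil\le n-1$ and $N_0=e^2C_0(K+1)$, where $C_0\ge1$ is the constant in (10) below and depends only on $r$. If $n\sigma^r\phi(1)\le N_0$, the complete-data bound $\mathcal I(0)\le rn/\sigma^2$ already suffices. Otherwise, define $\rho\ge1$ by
$$n\sigma^r\phi(\rho)=N_0.$$
Then $\rho^2\le2\log n$ and $\sigma^{-1}\le\sqrt n$.

*Step 1 (an exact identity).* Finite signed measures on pairs of finite multisets form a commutative Banach algebra. The product of two laws is the law of the componentwise union of independent draws.

Let $a=a_f$ be the law of one $N(f,\sigma^2I)$ point in the first multiset, with the second empty. Let $b=b_f$ be the same with the roles exchanged. Both are smooth functions of $f$ in total variation, with bounded derivatives. Put
$$\mathsf G=\int\phi(f)\,a_fb_f\,df,\qquad\Delta=\mathsf G-ab,\qquad\dot b=(Af)\cdot\nabla_fb.$$
Then $P_0=\mathsf G^n$ and $\dot P_0=n\mathsf G^{n-1}\int\phi\,a\dot b\,df$.

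Consider the following polynomial in $a$ and $b$:
$$\Psi=a\sum_{\ell=0}^K\Delta^\ell\,\mathsf G^{n-1-\ell}.$$
Since $ab=\mathsf G-\Delta$, its partial derivative in $a$ telescopes:
$$\Psi_a=\sum_{\ell=0}^K\big\{(\ell+1)\Delta^\ell\mathsf G^{n-1-\ell}-\ell\Delta^{\ell-1}\mathsf G^{n-\ell}\big\}=(K+1)\Delta^K\mathsf G^{n-1-K}.$$

The Lipschitz function $\Phi=(\phi-\phi(\rho))_+$ has gradient $-f\phi\,\mathbf 1\{\|f\|<\rho\}$. Integration by parts gives
$$\int_{\|f\|\le\rho}\phi\,\Psi\dot b\,df=\int\Phi\sum_{i,j}A_{ij}\,\partial_j(\Psi\,\partial_ib)\,df=\int\Phi\,\Psi_a\,\{a,b\}\,df,$$
where $\{a,b\}=\sum_{i,j}A_{ij}\,\partial_ja\,\partial_ib$. The terms containing $\partial_jb\,\partial_ib$ or $\partial_j\partial_ib$ vanish because $A$ is skew-symmetric and the algebra is commutative.

Separating the term $\ell=0$ of $\Psi$, we obtain
$$\dot P_0=\nu_0-\sum_{\ell=1}^K\nu_\ell+(K+1)\nu',\tag{8}$$
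where
$$\nu_0=n\mathsf G^{n-1}\!\int_{\|f\|>\rho}\!\phi\,a\dot b\,df,\qquad\nu_\ell=n\mathsf G^{n-1-\ell}\!\int_{\|f\|\le\rho}\!\phi\,a\dot b\,\Delta^\ell df,\qquad\nu'=n\mathsf G^{n-1-K}\!\int\Phi\,\{a,b\}\,\Delta^Kdf.$$
For $K=0$ and $\rho=\infty$, (8) is a form of the Gaussian identity of Plackett (1954). For $K\ge1$ it regroups points across different pairs, which is valid only because the links are lost.

*Step 2 (reduction to canonical kernels).* Let $g_f(u,v)=\gamma_{\sigma^2}(u-f)\gamma_{\sigma^2}(v-f)$ and $g=\int\phi\,g_f\,df$. Let $J_f(u,v)$ be the density of $a\dot b$ or of $\{a,b\}$, as appropriate. In both cases $\int J_f=0$.

Each of $\nu_0,\nu_\ell,\nu'$ is the image, after forgetting order and links, of a signed density $nH\otimes g^{\otimes(n-1-\ell)}$, where
$$H=\int\varphi(f)\,J_f\otimes(g-g_f)^{\otimes\ell}\,df,\qquad0\le\varphi\le\phi.$$
Here $\ell=0$ for $\nu_0$ and $\ell=K$ for $\nu'$.

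Under independent pairs with density $g$, the kernel $H/g^{\otimes(\ell+1)}$ has mean zero in each argument. Its evaluations on distinct $(\ell+1)$-subsets of the $n$ pairs are therefore orthogonal (Hoeffding, 1948). A test function $\psi$ is symmetric in the pairs, so we may average the kernel over these subsets. Cauchy–Schwarz then gives
$$\|\nu\|_*^2\le n^2\binom n{\ell+1}^{-1}\|H\|^2,\qquad\text{where }\|H\|^2=\int\frac{H^2}{g^{\otimes(\ell+1)}}.\tag{9}$$

*Step 3 (inner terms).* Let $\ell\ge1$, so that $\varphi$ is supported on $\|f\|\le\rho$. In $L^2(1/g)$, the function $g_f-g$ is the projection of $g_f$ onto the orthogonal complement of $g$. Hence
$$\|H\|\le\Big\|\int\varphi\,J_f\otimes g_f^{\otimes\ell}\,df\Big\|.$$

Let $\tilde g_f$ be $g_f$ with $\sigma^2$ replaced by $3\sigma^2/2$. Then $g_f\le C\tilde g_f$ and $|J_f|\le C\Lambda\tilde g_f$, with $\Lambda=\rho/\sigma$ for $\nu_\ell$ and $\Lambda=\sigma^{-2}$ for $\nu'$.

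Use the coordinates $y=(u+v)/2$ and $(v-u)/2$. The integral over the second coordinate is a finite constant. With $\bar f=(f+f')/2$, we get
$$\int\frac{\tilde g_f\tilde g_{f'}}g=C\gamma_{3\sigma^2/2}(f-f')\int\frac{\gamma_{3\sigma^2/8}(y-\bar f)}{\gamma_{1+\sigma^2/2}(y)}\,dy\le C\gamma_{3\sigma^2/2}(f-f')\,e^{\|\bar f\|^2/2}\le\frac{C\gamma_{3\sigma^2/2}(f-f')}{\sqrt{\phi(f)\phi(f')}}.$$
It follows that
$$\|H\|^2\le C^{\ell+1}\Lambda^2\iint_{\|f\|,\|f'\|\le\rho}\{\phi(f)\phi(f')\}^{(1-\ell)/2}\,\gamma_{3\sigma^2/2}(f-f')^{\ell+1}df\,df'\le C_0^{\ell+1}\Lambda^2\rho^r\sigma^{-r\ell}\phi(\rho)^{1-\ell}.\tag{10}$$

Since $\binom n{\ell+1}\ge\{n/(\ell+1)\}^{\ell+1}$, (9) and (10) give
$$\|\nu\|_*^2\le\Lambda^2(\rho/\sigma)^r\{C_0(\ell+1)\}^{\ell+1}N_0^{1-\ell}\le C\Lambda^2(\rho/\sigma)^r(\ell+1)^2e^{-2\ell}.$$
Thus $\sum_{\ell=1}^K\|\nu_\ell\|_*\le C(\rho/\sigma)^{(r+2)/2}$. The term $(K+1)\|\nu'\|_*$ satisfies the same bound, because $\sigma^{-1}(K+1)^2e^{-K}\le(K+1)^2/\sqrt n\le C$.

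*Step 4 (outer term).* For $\nu_0$ we have $J_f=g_f\,(Af)\cdot(v-f)/\sigma^2$. By (9) and Jensen's inequality,
$$\|\nu_0\|_*^2\le\frac n{\sigma^2}\int_{\|f\|>\rho}\|f\|^2\phi\,df\le\frac{Cn\rho^r\phi(\rho)}{\sigma^2}=\frac{C\rho^rN_0}{\sigma^{r+2}}.$$
Both $\rho^2$ and $N_0$ are $O(\log n)$. Substituting these bounds in (8) proves the theorem. $\square$

**Proof of Theorem 3.3:**

*Step 1 (upper bounds without refinement).* By Lemma A.1(a), with high probability, every orthogonal $O$ satisfies
$$\max_j\|d_j(O)-O_2^\top\Delta b_j\|\le4\delta_n+2\|O-O^*\|.\tag{11}$$
Selection is exact whenever the right side is below $\beta/2$. By (7), this proves the upper bound for $s\ge\mu+2$. In the linked design, $\Gamma$ is observed. Taking $\hat Q=\operatorname{pol}(\Gamma)$ in (7) gives the upper bound $C\delta_n$.

*Step 2 (upper bound for $s\le(1-\alpha)\mu$).* All statements in this step hold with high probability. By (7), $\det\hat O=\det O^*$.

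Let $\mathcal T^*$ be the complement of $\mathcal S^*$. For $j\in\mathcal T^*$ we have $b_j^{(1)}=b_j^{(2)}$ and
$$d_j(O^*)=O_2^\top(\omega_j^{(2)}-\omega_j^{(1)}),\qquad\hat b_j^{(1)}=O_1^\top(b_j^{(1)}+\omega_j^{(1)}).$$
Lemma A.1 gives
$$\Big\|\sum_{j\in\mathcal T^*}\omega_j^{(k)}(b_j^{(k)})^\top\Big\|\le O_p(\mu/\sqrt n)+2s\delta_n,$$
and the sums quadratic in $\omega$ are $O_p(\mu/\sqrt n)$. Hence $(O^*,\mathcal T^*)$ is admissible.

Let $(O,\mathcal T)$ be any admissible pair, and put $G'=\sum_{j\in\mathcal T\cap\mathcal T^*}\hat b_j^{(1)}(\hat b_j^{(1)})^\top$. For either pair, restricting the sum in (2) to $\mathcal T\cap\mathcal T^*$ removes at most $s$ terms, each of norm at most $10\delta_n$. Subtracting the two restricted sums gives
$$\|(O-O^*)^\top G'\|\le30\mu\delta_n.$$

Let $t=\|O-O^*\|$. The matrix $O(O^*)^\top$ has determinant one, so the nonzero singular values of $O-O^*$ have even multiplicity. There is thus a rank-two orthogonal projection $P$ with $(O-O^*)(O-O^*)^\top\succeq t^2P$. The set $\mathcal T\cap\mathcal T^*$ omits at most $2s$ features, so Lemma A.1 gives
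$$\operatorname{tr}(PG')\ge2\mu(1-o_p(1))-2s(1+o_p(1))\ge\alpha\mu.\tag{12}$$
Therefore
$$\alpha\mu t^2\le\operatorname{tr}\{(O-O^*)^\top G'(O-O^*)\}\le30r\mu\delta_n\,t.$$
So $t\le30r\delta_n/\alpha$, and (11) gives the upper bound.

*Step 3 (the lower bound $\delta_n$).* Let $m=\lceil\mu/2\rceil$. Let $B^\circ$ contain each coordinate vector $e_1,\dots,e_r$ as a row $2m$ times, with all other rows zero. For large $n$, at least $p/2$ rows are zero.

Take $B^{(1)}=B^\circ$, and obtain $B^{(2)}$ by replacing one zero row with $\delta_ne_1$. All these choices satisfy (C1). Even with $F$ and the links revealed, each has Kullback–Leibler divergence $n\delta_n^2/2=(\log p)/2$ from the model with no shift. By Fano's inequality, the worst-case error probability is at least $1/2-o(1)$. Hence $\beta^*\ge\delta_n$ in both designs.

*Step 4 (the lower bound $\epsilon_n$).* Let $s\ge\mu+2$, so that $s\ge2m$. Let $\mathcal S_0$ index half of the rows $e_1$ and half of the rows $e_2$ of $B^\circ$, and let $\mathcal S_1$ index the other halves. Let $Q_\theta$ rotate the $(e_1,e_2)$-plane by $\theta$. Form $B'$ from $B^\circ$ by applying $Q_\theta$ to the rows in $\mathcal S_0$. Then $(B')^\top B'=2mI$.

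With $B^{(1)}=B^\circ$, compare
$$B^{(2)}=B'\qquad\text{and}\qquad B^{(2)}=B'Q_\theta.$$
The supports are $\mathcal S_0$ and $\mathcal S_1$, respectively. Each has size $2m$, and every nonzero shift has norm $2\sin(\theta/2)$.

Map the rows of the first file by $(B^\circ)^\top/(2m)$ and those of the second by $(B')^\top/(2m)$. The discarded coordinates are independent noise with the same law under both hypotheses. The retained multisets have the laws $P_0$ and $P_\theta$ of Theorem 3.2, with $\sigma^2=1/(2m)$. Thus
$$\operatorname{TV}(P_0,P_\theta)\le\tfrac12\int_0^\theta\sqrt{\mathcal I(t)}\,dt\le C\theta/\epsilon_n.$$
For $\theta=c\,\epsilon_n$ with $c$ small, this is at most $1/3$. Every estimator then errs with probability at least $1/3$ under one of the two hypotheses. Hence $\beta^*\gtrsim\epsilon_n$, which together with Step 3 completes the proof. $\square$

**Proof of Proposition 3.4:** In the notation of Lemma A.1, the dependence between a unit's two records lies in its rows $y_1,y_2$ of $Y_1,Y_2$. The conditional covariance of $y_2$ given $y_1$ is at least $(G_2+I)^{-1}$. The likelihood ratio of a true pair against an independent pair is therefore at most $(1+\kappa\mu)^{r/2}e^{\|y_2\|^2/2}$.

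Call a row of the second file *typical* if this bound is at most $\Lambda=(n\mu^{r/2})^{1/2}$. Since $\Lambda/\mu^{r/2}\to\infty$, only $o_p(n)$ rows are not typical.

Fix $\ell$ rows of the second file. If they were redrawn independently of their partners, the $\ell!$ ways of assigning those partners would be equally likely, given the data and all other links. By change of measure, the probability that these rows are all typical and correctly linked is at most $\Lambda^\ell/\ell!$.

Take $\ell=\lceil3\sqrt{n\Lambda}\rceil=o(n)$. A union bound over the sets of $\ell$ rows gives
$$\binom n\ell\frac{\Lambda^\ell}{\ell!}\le\Big(\frac{e^2n\Lambda}{\ell^2}\Big)^\ell\to0.$$
Thus, with high probability, fewer than $\ell$ typical rows are linked correctly. $\square$

**Proof of Corollary 3.5:** Here $\log p\asymp\log n$ and $\epsilon_n=n^{-a(r+2)/4}(\log n)^{-(r+2)/4}$. Apply Theorems 3.1 and 3.3 and Proposition 3.4. $\square$

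**Proof of Proposition 4.1:** Parts (a) and (b) of Lemma A.1 concern one environment at a time, so they remain valid. Use any pair satisfying (2) with $\mathcal T$ omitting at most $s$ features, and drop the determinant constraint. Repeat Step 2 of the proof of Theorem 3.3 with $P$ of rank one. The bound (12) becomes
$$\operatorname{tr}(PG')\ge\mu(1-o_p(1))-2s(1+o_p(1))\ge\alpha\mu/2,$$
which gives the upper bound. The Fano bound is unchanged.

For $s\ge m$, take $B^{(1)}=B^\circ$. Obtain $B^{(2)}$ by negating either one half or the other half of the rows $e_1$. The two choices differ by a reflection of the latent space, so they generate the same law. Their supports are disjoint, and all their shifts have norm 2. $\square$

**Proof of Theorem 4.2:** After division by $\sqrt{1+\sigma^2}$, the pairs satisfy Lemma A.2 with $\Gamma=Q^\top/(1+\sigma^2)$, $h=\sigma$ and $R^2=2\log(n\sigma^r)\asymp\log n$. So $\hat Q^\top$ attains the stated rate.

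Conversely, take $\theta=c(\sigma^2/\log n)^{(r+2)/4}$ with $c$ small. By Theorem 3.2, the laws under $I$ and $Q_\theta$ are within total variation distance $1/3$. Under one of them, any estimator has error at least $\|Q_\theta-I\|/2=\sin(\theta/2)$ with probability at least $1/3$. $\square$
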